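\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Lnk}{\vec{L}(n,\mbf{k})}
\newcommand{\cG}{\mathcal{G}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Proof of Game Connectivity\\ in Many-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A game is \emph{connected} if it has a pure Nash equilibrium and best-response paths lead from each non-equilibrium action profile to each pure Nash equilibrium. Johnston, Savery, Scott, and Tarbush considered generic $n$-player games that have a pure Nash equilibrium and at most $\delta\sqrt{n/\log n}$ actions per player, where $\delta>0$ is a small constant. They proved that the proportion of these that are not connected is exponentially small in $n$. We give a short, self-contained proof of this theorem, and of the stronger theorem on random directed grids from which they deduce it. We arrange the action profiles in a rectangular array, make a first moment calculation in the columns, and then try many independent row--column--row routes. The same argument allows up to $\delta n/\log n$ actions per player.
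\end{abstract}

\section{Introduction}

Can players who follow simple rules of adjustment be expected to find a Nash equilibrium? \citet{hart2006} showed that no uncoupled, stationary dynamic with one period of recall converges to a pure Nash equilibrium in all games that have one. \citet*{jsst2023}, henceforth JSST, showed that the obstructions are rare when there are many players and comparatively few actions. In that regime, almost every generic game with a pure Nash equilibrium is \emph{connected}: a sequence of best responses leads from any profile that is not an equilibrium to any profile that is. In such a game the best-response dynamic with inertia converges almost surely \citep{young2004}.

JSST derive this from a theorem about the best-response graph of a random generic game with $n$ players and at most $K$ actions each, where $K$ is at most a small multiple of $\sqrt{n/\log n}$. It says that, outside an event of exponentially small probability, a profile that can be reached from more than $(1+\eps)K\log K$ profiles can be reached from every non-equilibrium profile. In this paper we give a short proof of both theorems. It retains their threshold and their form of the error bound, and it needs only that $K$ is at most a small multiple of $n/\log n$.

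The argument has three steps.

\begin{enumerate}[label=(\roman*)]
\item We set aside a small group of players. The action profiles then form an array, in which this group moves along the rows and everyone else moves along the columns. The rows and columns carry mutually independent random graphs.

\item A first moment calculation shows that each non-equilibrium profile leads to a profile that can reach many others \emph{within its column}. The same calculation shows that each profile above the threshold can be reached from a profile that many others can reach within its column.

\item Two large subsets of columns can be joined by many row--column--row routes, no two of which use the same row or column. A greedy walk completes each leg of a route with probability at least $e^{-2K}$. The routes succeed independently, so it is overwhelmingly likely that one of them does.
\end{enumerate}

\paragraph*{Roadmap.} Section~\ref{sec:games} contains the definitions. Section~\ref{sec:main} states the result for games and compares the proof with earlier work, and Section~\ref{sec:discussion} discusses its limits. The theorem on random graphs is stated in Appendix~\ref{sec:grids} and proved in Appendices~\ref{sec:prelim}--\ref{sec:routes}.

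\section{Games and connectivity}\label{sec:games}

We follow the terminology of JSST. Write $[n]=\{1,\dots,n\}$; logarithms are natural unless a base is shown. Given $n\geq2$ and $\mbf{k}=(k_1,\dots,k_n)\in\{2,3,\dots\}^n$, the set of \emph{action profiles} is
\[
V=[k_1]\times\dots\times[k_n].
\]
For $v\in V$ and $i\in[n]$, the \emph{line} $\ell_i(v)$ consists of the $k_i$ profiles that agree with $v$ outside coordinate $i$.

A \emph{game} gives each player $i\in[n]$ a complete and transitive preference relation on $V$. It is \emph{generic} if no player $i$ is indifferent between two distinct profiles on a line in coordinate $i$. Let $\cG(n,\mbf{k})$ be the finite set of generic games on $V$. In such a game each line in coordinate $i$ has a unique profile that player $i$ likes best, called its \emph{winner}.

The \emph{best-response graph} has vertex set $V$ and, on each line, an edge directed to the winner from each of the other vertices. A vertex $u$ can \emph{reach} a vertex $v$ if there is a directed path, possibly of length zero, from $u$ to $v$. A \emph{sink} is a vertex with no outgoing edge, that is, one that wins all $n$ of its lines. The sinks are exactly the pure Nash equilibria.

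\begin{definition}
A generic game is \emph{connected} if its best-response graph has a sink and each sink can be reached from all non-sinks.
\end{definition}

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:game}
For every $c\in(0,1)$ there is a $\delta>0$ with the following property. Whenever $n\geq2$ and $\mbf{k}\in\{2,3,\dots\}^n$ satisfy $\max_i k_i\leq\delta n/\log n$, we have
\[
\frac{|\{g\in\cG(n,\mbf{k})\colon g\textnormal{ is connected}\}|}{|\{g\in\cG(n,\mbf{k})\colon g\textnormal{ has a pure Nash equilibrium}\}|}
\geq 1-\prod_{i=1}^n k_i^{-c}\geq 1-2^{-cn}.
\]
\end{theorem}

Since $\sqrt{n/\log n}\leq n/\log n$, this contains Theorem~1 of JSST. It follows from Theorem~\ref{thm:grid} in Appendix~\ref{sec:grids}, which likewise contains their Theorem~3.

\subsection{Relationship to earlier work}

JSST call a vertex \emph{good} if it wins neither too few nor too many of its lines. They show that every vertex has a good neighbour, and they join good vertices at Hamming distance at most three using an explicit family of paths (of length thirteen at distance three). Following \citet*{msw2021}, they conclude that the good vertices lie in one strongly connected component. A first moment argument, adapted from \citet*{bgs1993}, gives the relevant vertices a `foothold' of more than $n/2$ vertices. A further union bound over trees then finds a good vertex in each foothold.

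We know of no other proof. The later paper of \citet*{jsst2026} shows, for players with a common number $k$ of actions, that the fraction in Theorem~\ref{thm:game} tends to $1$ as $n\to\infty$ uniformly in $k$. That result has no exponential rate, and its proof uses the theorem of JSST.

We keep the first moment argument of JSST and their reduction from games to random graphs. We dispense with good vertices, and with them the concentration estimates, the explicit paths, the strongly connected component and the further union bound. In their place are a greedy walk, a standard entropy inequality and the routes of step (iii).

The tools themselves are familiar. Combining a count of connected sets with isoperimetry is standard in percolation on the cube; see, for example, the short proof of \citet{dk2024}. Lemma~\ref{lem:entropy} is the usual isoperimetric consequence of Han's inequality \citep*[Chapter~4]{blm2013}. Holding back some randomness in order to join large sets is the sprinkling idea used by \citet*{aks1982}, and two rounds of randomisation also appear in \citet{bgs1993}. The independence of two-dimensional slices is exploited by \citet{jsst2026}. Greedy routing on a percolated cube is a natural strategy, mentioned for instance by \citet*{abow2004}, and our routes follow the three-stage pattern of \citet{clos1953}. Our contribution is the way these are combined. We prove each lemma that we use.

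\subsection{Proof approach and intuition}

We draw a game uniformly at random, so that the winners of the lines are independent and uniform. Let $K=\max_i k_i$. A greedy walk gets from one given vertex to another with probability at least $e^{-2K}$. On its own this is far too weak for a union bound over all pairs of vertices, but it suffices if we can make about $n^2e^{6K}$ independent attempts at a route with three legs. Setting aside $s$ players creates at least $2^s$ columns, so $s=O(K+\log n)$ players provide room for all the attempts. This is a negligible share of the $n$ players. We can therefore run the first moment calculation without them and still obtain the threshold $(1+\eps)K\log K$.

\section{Discussion}\label{sec:discussion}

JSST remark in their Appendix~F that going beyond $\sqrt{n/\log n}$ actions would call for a different method. The present method has its own limit at $n/\log n$. In the first moment calculation, each extra vertex of a set costs a factor polynomial in $n$, while requiring that no edge enters the set at that vertex gains a factor of about $e^{-n/K}$. The gain outweighs the cost only if $n/K$ is a large multiple of $\log n$. Thus our argument does not replace that of \citet{jsst2026} for games with many actions. We have also made no attempt to optimise $\delta$.

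\appendix

\section{Connectivity of directed grids}\label{sec:grids}

Let $\Lnk$ be the random directed graph on $V$ obtained by choosing a winner uniformly from each line, independently for different lines, and directing an edge to the winner from every other vertex of that line. This definition also makes sense for $n=1$.

\begin{theorem}\label{thm:grid}
Let $\eps>0$ and $0<c<\min\{1,\eps\}$. There is a $\delta>0$ such that the following holds whenever $n\geq2$, $\mbf{k}\in\{2,3,\dots\}^n$ and $K=\max_i k_i\leq\delta n/\log n$. With probability at least $1-\prod_{i=1}^n k_i^{-c}$, each vertex of $\Lnk$ that can be reached from more than $N=(1+\eps)K\log K$ vertices can be reached from all non-sinks.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Permuting the profiles of one line in coordinate $i$ within the preferences of player $i$ is a bijection of $\cG(n,\mbf{k})$. It moves the winner of that line as we please and changes no other winner. Hence all choices of winners arise from equally many games, and the best-response graph of a uniformly random generic game is distributed as $\Lnk$.

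A given vertex is a sink with probability $1/|V|$. Two distinct vertices are both sinks with probability $0$ if they share a line, and $1/|V|^2$ otherwise. By inclusion--exclusion, a sink exists with probability at least $1-\binom{|V|}{2}/|V|^2\geq1/2$.

Apply Theorem~\ref{thm:grid} with $\eps=1$ and an exponent $c'\in(c,1)$. We may assume $\delta\leq1/2$, so that $K\leq n$ and $N=2K\log K\leq n$. Every sink can be reached from at least $n+1>N$ vertices. So, given that there is a sink, the game fails to be connected with probability at most $2|V|^{-c'}$. This is at most $|V|^{-c}$ once $\delta$ is small enough, because $|V|\geq 2^n$ and the condition $2\leq K\leq\delta n/\log n$ forces $n$ to be large.
\end{proof}

\section{Proof of Theorem~\ref{thm:grid}: preliminaries}\label{sec:prelim}

We begin with two facts that need no relation between $n$ and $K=\max_i k_i$.

\begin{lemma}\label{lem:greedy}
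Let $n\geq1$ and $u,v\in V$. Then $u$ can reach $v$ in $\Lnk$ with probability at least $e^{-2K}$.
\end{lemma}

\begin{proof}
Start at $u$. If the current vertex $w$ differs from $v$ in $d\geq1$ coordinates, reveal the winners of the $d$ lines through $w$ in those coordinates. If one of these winners differs from $v$ in only $d-1$ coordinates, move to the first such winner; otherwise give up.

Suppose we leave $w$ along coordinate $i$. All lines examined afterwards lie in $\{z\in V\colon z_i=v_i\}$, and so they miss $w$. Thus no line is examined twice. Given the past, the step from distance $d$ therefore fails with probability at most $(1-1/K)^d\leq e^{-d/K}$. So we arrive at $v$ with probability at least $p=\prod_{d\geq1}(1-e^{-d/K})$, and
\[
-\log p=\sum_{j\geq1}\sum_{d\geq1}\frac{e^{-dj/K}}{j}
=\sum_{j\geq1}\frac{1}{j(e^{j/K}-1)}
\leq\sum_{j\geq1}\frac{K}{j^2}\leq2K.\qedhere
\]
\end{proof}

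\begin{lemma}\label{lem:entropy}
If $S\subseteq V$ has size $m\geq1$, then at most $m\log_2m$ pairs $(v,i)\in S\times[n]$ satisfy $|S\cap\ell_i(v)|\geq2$.
\end{lemma}

\begin{proof}
Let $X=(X_1,\dots,X_n)$ be uniform on $S$, and let $h$ denote entropy in bits. By the chain rule, and since conditioning cannot increase entropy,
\begin{align*}
\log_2m=\sum_{i=1}^n h\big(X_i\mid (X_j)_{j<i}\big)
&\geq\sum_{i=1}^n h\big(X_i\mid (X_j)_{j\neq i}\big)\\
&=\frac1m\sum_{i=1}^n\sum_{v\in S}\log_2|S\cap\ell_i(v)|.
\end{align*}
The pairs in question contribute at least $1$ each to the double sum, and the others contribute~$0$.
\end{proof}

From now on $\eps$ is fixed and $K\leq\delta n/\log n$. The notation $o(\cdot)$ refers to the limit $\delta\to0$, uniformly over all $n$ and $\mbf{k}$ satisfying this condition. Since $K\geq2$, we have $n\to\infty$ in this limit. Put
\[
M=\lceil n^2e^{6K}\rceil\qquad\text{and}\qquad s=\lceil\log_2(2nM)\rceil.
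\]
Then $s=O(K+\log n)$, and so
\begin{equation}\label{eq:small}
(K+s)\log n=o(n).
\end{equation}
In particular, we may assume that $K$, $2s$ and $N+1$ are all less than $n$. Note also that $2^n\leq|V|\leq K^n$.

Write $V=V'\times V''$, where $V'=\prod_{i\leq s}[k_i]$ and $V''=\prod_{i>s}[k_i]$. A \emph{row} is a set $V'\times\{a\}$, and a \emph{column} is a set $\{z\}\times V''$. Each line lies in exactly one of these sets. Hence the graphs induced on the rows and columns are mutually independent. Each is an instance of the same random model in fewer dimensions, so Lemma~\ref{lem:greedy} applies within each of them.

A \emph{column edge} is an edge of $\Lnk$ in a coordinate $i>s$. Let $R^+(v)$ be the set of vertices that $v$ can reach using only column edges, and let $R^-(v)$ be the set of vertices that can reach $v$ in this way.

\begin{definition}[Rich vertices]
A vertex $v$ is \emph{out-rich} if $|R^+(v)|\geq2M$, and \emph{in-rich} if $|R^-(v)|\geq2M$.
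\end{definition}

\section{Proof of Theorem~\ref{thm:grid}: finding rich vertices}\label{sec:rich}

\begin{definition}[Event $A$]
Let $A$ be the event that
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item every non-sink can reach an out-rich vertex; and
\item every vertex that can be reached from more than $N$ vertices can be reached from an in-rich vertex.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:A}
The event $A$ fails with probability at most $|V|^{-\min\{1,\eps\}+o(1)}$.
\end{lemma}

\begin{proof}
Let $H$ be the Hamming graph on $V$, in which two vertices are adjacent if they share a line. Call $S\subseteq V$ a \emph{patch} if it induces a connected subgraph of $H$ and $|S|\leq2^s$. This notion involves no randomness.

Suppose (a) fails for a non-sink $x$, and take an edge $x\to w$. Neither $x$ nor $w$ is out-rich, so $R^+(x)\cup R^+(w)$ has at most $4M\leq2^s$ vertices. It is thus a patch of size at least $2$ that no column edge leaves.

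Suppose (b) fails for a vertex $y$. Searching backwards from $y$ gives a set $T$ of $\lfloor N\rfloor+1\leq n$ vertices, connected in $H$, all of which can reach $y$. None of them is in-rich, so $\bigcup_{t\in T}R^-(t)$ has at most $2nM\leq2^s$ vertices. It is thus a patch of size greater than $N$ that no column edge enters.

We bound the expected number of patches of these two kinds. A patch of size $m$ is the vertex set of a walk of length $2m-2$ in $H$, obtained by going around a spanning tree. The degrees in $H$ are less than $nK\leq n^2$, so there are at most $|V|n^{4m}$ patches of size $m$.

Fix one such patch $S$. Call $(v,i)\in S\times[n]$ \emph{free} if $i>s$ and $S\cap\ell_i(v)=\{v\}$. By Lemma~\ref{lem:entropy}, at most $sm+m\log_2m\leq2sm$ of the $nm$ pairs are not free. Distinct free pairs give distinct lines, whose winners are independent. If no column edge leaves $S$, then $v$ wins $\ell_i(v)$ for every free pair $(v,i)$. If no column edge enters $S$, then $v$ wins $\ell_i(v)$ for no free pair. Hence
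\begin{align*}
\Prb(\text{no column edge leaves }S)&\leq\prod_{(v,i)\text{ free}}\frac1{k_i}\leq\frac{K^{2sm}}{|V|^m},\\
\Prb(\text{no column edge enters }S)&\leq\prod_{(v,i)\text{ free}}\Big(1-\frac1{k_i}\Big)\leq e^{-(n-2s)m/K}.
\end{align*}
By \eqref{eq:small} and $|V|\geq2^n$, we have
\[
\alpha:=\frac{n^4K^{2s}}{|V|}=|V|^{-1+o(1)}
\qquad\text{and}\qquad
\beta:=n^4e^{-(n-2s)/K}=e^{-(1-o(1))n/K},
\]
and both are at most $1/2$ when $\delta$ is small. Therefore
\[
\Prb(A^c)\leq|V|\sum_{m\geq2}\alpha^m+|V|\sum_{m>N}\beta^m\leq2|V|\alpha^2+2|V|\beta^N.
\]
The first term is $|V|^{-1+o(1)}$. Since $\beta^N=K^{-(1+\eps-o(1))n}$ and $K^n\geq|V|$, the second is at most $|V|^{-\eps+o(1)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:grid}: joining rich vertices}\label{sec:routes}

\begin{definition}[Event $B$]
Let $B$ be the event that every out-rich vertex can reach every in-rich vertex.
\end{definition}

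\begin{lemma}\label{lem:B}
For sufficiently small $\delta$, the event $B$ fails with probability at most $|V|^{-1}$.
\end{lemma}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,scale=0.95]
\fill[gray!20] (-0.25,0) rectangle (0.25,3.6);
\fill[gray!20] (6.75,0) rectangle (7.25,3.6);
\foreach \ya/\xz/\yb/\idx in {0.6/4.6/2.3/1,1.3/2.4/3.0/2}{
  \draw[thick,->,shorten >=3pt] (0,\ya) -- (\xz,\ya);
  \draw[thick,->,shorten >=3pt] (\xz,\ya) -- (\xz,\yb);
  \draw[thick,->,shorten >=3pt] (\xz,\yb) -- (7,\yb);
  \fill (0,\ya) circle (2pt) (\xz,\ya) circle (2pt) (\xz,\yb) circle (2pt) (7,\yb) circle (2pt);
  \node[left] at (-0.3,\ya) {$a_{\idx}$};
  \node[right] at (7.3,\yb) {$b_{\idx}$};
  \node at (\xz,-0.35) {$z_{\idx}$};
}
\node at (0,-0.35) {$u'$};
\node at (7,-0.35) {$v'$};
\end{tikzpicture}
\caption{Two of the $M$ routes from $R^+(u)$ to $R^-(v)$. Only the shaded columns have been revealed. Each arrow stands for a directed path within one row or column.}
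\label{fig:routes}
\end{figure}

\begin{proof}
Fix $u=(u',u'')$ and $v=(v',v'')$ in $V'\times V''$. Condition on the winners of all lines contained in the columns of $u$ and $v$, which may be the same column. This determines $R^+(u)$ and $R^-(v)$. Suppose that $u$ is out-rich and $v$ is in-rich. Then we can choose $2M$ distinct elements $a_1,\dots,a_M,b_1,\dots,b_M$ of $V''$ with
\[
(u',a_j)\in R^+(u)\quad\text{and}\quad(v',b_j)\in R^-(v)\qquad\text{for all }j\in[M].
\]
As $|V'|\geq2^s\geq M+2$, we can also choose distinct $z_1,\dots,z_M\in V'\setminus\{u',v'\}$.

Let $E_j$ be the event that there are directed paths
\[
(u',a_j)\rightsquigarrow(z_j,a_j)\rightsquigarrow(z_j,b_j)\rightsquigarrow(v',b_j)
\]
lying in the row $V'\times\{a_j\}$, the column $\{z_j\}\times V''$ and the row $V'\times\{b_j\}$ respectively (see Figure~\ref{fig:routes}). If any $E_j$ occurs, then $u$ can reach $v$.

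The $2M$ rows and $M$ columns involved are distinct, and none of them contains a line on which we have conditioned. So the $E_j$ are conditionally independent, and by Lemma~\ref{lem:greedy} each has conditional probability at least $e^{-6K}$. They all fail with conditional probability at most $(1-e^{-6K})^M\leq e^{-n^2}$.

Thus the probability that $u$ is out-rich, $v$ is in-rich and $u$ cannot reach $v$ is at most $e^{-n^2}$. Summing over $u$ and $v$ gives $\Prb(B^c)\leq|V|^2e^{-n^2}$. This is at most $|V|^{-1}$ for large $n$, since $|V|\leq n^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
By Lemmas~\ref{lem:A} and~\ref{lem:B}, if $\delta$ is small enough in terms of $\eps$ and $c$, then $A$ and $B$ both occur with probability at least $1-|V|^{-c}$. Suppose that they do. Let $x$ be a non-sink, and let $y$ be a vertex that can be reached from more than $N$ vertices. By $A$, the vertex $x$ can reach an out-rich vertex $u$, and $y$ can be reached from an in-rich vertex $v$. By $B$, the vertex $u$ can reach $v$. Hence $x$ can reach $y$.
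\end{proof}

\end{document}
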